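# STRONGLY CONSISTENT FORECASTING UNDER MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

Let $Z_j=X_j+\sigma\varepsilon_j$, where $\{X_j\}$ is a bounded strictly stationary signal and $\{\varepsilon_j\}$ is an independent Gaussian white noise. The problem is to estimate $E(Z_{n+1}\mid Z_1,\dots,Z_n)$ from $Z_1,\dots,Z_n$ with an error tending to zero almost surely. For each of the four standard kinds of mixing, it is determined exactly when this can be done. If $\sigma>0$, a single kernel estimate succeeds for every $\psi$-mixing signal, without knowledge of $\sigma$, the bound or the mixing rate. Over the class of all bounded signals whose $\phi$-, $\rho$- or $\alpha$-mixing coefficients are dominated by a given sequence $a(g)\downarrow0$, with $\sigma>0$, a strongly consistent predictor exists if and only if $g^{-1}\log\log(1/a(g))\to\infty$. If $\sigma=0$, none exists, even for one-dependent $\psi$-mixing sequences with twelve values. When the $\psi$-mixing coefficients are at most $g^{-\kappa}$ and the signal-to-noise ratio has a given, sufficiently large bound, the best almost sure rate is $(\log\log n)^{-\kappa}$.

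*AMS Subject Classifications:* Primary 62M20; Secondary 62G08, 60G10, 60G25.

nonparametric forecasting * kernel estimates * strong consistency * mixing

## 1. Introduction

Let $\{Z_j\}$ be a strictly stationary sequence of real-valued random variables (r.v.'s) with unknown law. The best forecast of $Z_{n+1}$ at time $n$ is $m_n=E(Z_{n+1}\mid Z_1,\dots,Z_n)$. The question studied here is whether mixing conditions allow one to learn this forecast, in the sense that $T_n-m_n\to0$ a.s. for some statistics $T_n=T_n(Z_1,\dots,Z_n)$.

Continuing work of Collomb and Härdle [3], Roussas [11] estimated the conditional expectation given a fixed number $u$ of preceding values. He obtained strong consistency, uniformly on compact sets, under each of four kinds of mixing. Later results improve the rates or weaken the dependence assumptions (see, for example, [7, 16]), still for fixed $u$. To reach the forecast $m_n$, however, $u$ must grow. Moreover, the estimate must be accurate at the current values of the series at every large time, including the times when these values are unlike any seen before.

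For ergodic sequences, the question is due to Cover [4]. Bailey [1] and Ryabko [13] answered it negatively; see also [5], where the counterexample is a function of a countable Doeblin chain. Convergence in probability is attainable for finitely-valued ergodic sequences [9], and optimal bounds on the expected loss are known for hidden Markov and renewal models [6]. The closest positive almost sure results are those of Morvai and Weiss [8], for finite alphabets with conditional probabilities continuous in the past, and of Schäfer [14], for certain Gaussian processes. Both restrict the form of the conditional law.

Here no such form is prescribed. The series is a bounded mixing signal observed in Gaussian white noise, and Theorem 5.1 gives three conclusions.

(i) If noise is present, $\psi$-mixing suffices, however slow it may be.

(ii) If noise is present, a bound on the $\phi$-, $\rho$- or $\alpha$-mixing coefficients suffices exactly when it decreases faster than $\exp(-e^{Cg})$ for every $C$. In particular, geometric rates do not suffice.

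(iii) If noise is absent, even $\psi$-mixing combined with one-dependence does not suffice.

Theorem 5.2 gives upper and lower almost sure rates in case (i).

Several ingredients have antecedents. That nondegenerate noise lets conditional laws inherit ergodic properties of a signal is known in filtering theory [15]. What is needed here is a bound valid at all large times, and it is obtained by a variant of Doeblin's splitting. The estimate rests on classical identities for Hermite polynomials. Hiding an unknown sign behind the first occurrence of a rare pattern is Ryabko's device. The new task is to keep that sign visible through noise while making the past and the future almost exactly independent.

## 2. Notation, definitions and assumptions

**Definition 2.1.** For a strictly stationary sequence $\{X_j,\ j\in\mathbb Z\}$ and $g\ge1$, the coefficients $\phi_1(g),\dots,\phi_4(g)$ are the smallest numbers for which $|P(A\cap B)-P(A)P(B)|$ is bounded, respectively, by
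$$\phi_1(g)P(A)P(B),\qquad \phi_2(g)P(A),\qquad \phi_3(g)[P(A)P(B)]^{1/2},\qquad \phi_4(g),$$
for all $A\in\sigma(X_j,j\le0)$ and $B\in\sigma(X_j,j\ge g)$. The sequence is $\phi_i$-mixing if $\phi_i(g)\to0$.

These are $\psi$-, $\phi$-, $\rho$- and $\alpha$-mixing, numbered as in [11]. The definition gives $\phi_4\le\phi_i\le\phi_1$ and $\phi_3\le\phi_2^{1/2}$. For r.v.'s $U,V$ measurable with respect to the two $\sigma$-fields, the following standard inequalities hold (see [12]):
$$|\operatorname{Cov}(U,V)|\le\min\big\{\phi_1(g)E|U|E|V|,\ \ 4\phi_4(g)\|U\|_\infty\|V\|_\infty,\ \ 12\phi_4^{1/2}(g)\|U\|_4\|V\|_4\big\}.\tag{2.1}$$

**Assumptions.** (A1) $Z_j=X_j+\sigma\varepsilon_j$, where $\sigma>0$ and the $\varepsilon_j$ are independent $N(0,1)$ r.v.'s, independent of $\{X_j\}$.

(A2) The signal $\{X_j\}$ is strictly stationary, and $|X_j|\le b\sigma$ for some finite $b\ge1$.

(A3) The quantity to be forecast is $Y_n=\Phi(Z_{n+1},\dots,Z_{n+s})$, where $\Phi$ is a Borel function of at most polynomial growth.

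The coefficients $\phi_i$ always refer to the signal. Conditioning on the signal shows that the $\phi_1$- and $\phi_4$-coefficients of $\{Z_j\}$ are no larger. By (A1)–(A3), $|E(Y_n\mid\{X_j\})|\le C_0$ for a constant $C_0$.

**Definition 2.2.** Set $m_n=E(Y_n\mid Z_1,\dots,Z_n)$. A *predictor* is a sequence of Borel functions $T_n=T_n(Z_1,\dots,Z_n)$. It is *strongly consistent* on a class of processes if $T_n-m_n\to0$ a.s. for every member of the class. A *rate* is a nonincreasing sequence $a(g)\to0$ with $0<a(1)\le1$. The class $\mathscr C_i(a)$ consists of all processes satisfying (A1), (A2) and $\phi_i(g)\le a(g)$ for all $g$.

The proposed predictor is defined as follows. Let $N$ be the power of $2$ with $n/4<N\le n/2$, and put $L=\log N$ and $d=\lfloor L/400\rfloor$. Let $u=u_N$ be a number of lags, to be specified later, and set
$$\mathbf Z_j=(Z_{j-u+1},\dots,Z_j),\qquad r_u(z)=E(Y_j\mid \mathbf Z_j=z).$$
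Write $|z|$ for the Euclidean norm and $\gamma$ for the standard normal density in any dimension. Let $H_\nu$, $\nu\in\{0,1,\dots\}^u$, be the orthonormal Hermite polynomials for $\gamma$, and let $|\nu|$ be the total degree. Define
$$K(z,y)=\sum_{|\nu|\le d}H_\nu(z)H_\nu(y),\qquad 
\hat r_{N,\tau}(z)=\frac{\sum_{j=u}^{u+N-1}Y_jK(z/\tau,\mathbf Z_j/\tau)}{\sum_{j=u}^{u+N-1}K(z/\tau,\mathbf Z_j/\tau)}.\tag{2.2}$$
Throughout, $\eta\in(0,1/100)$ is a sufficiently small absolute constant. Let $\tau_N^2$ be an integer power of $1+\eta/2$ nearest to
$$\hat\sigma_N^2=2L^{-1/2}\log\Big[N^{-1}\sum_{j=1}^N\exp(L^{1/4}Z_j)\Big],$$
with $\tau_N=1$ if $\hat\sigma_N^2\le0$. Finally, set
$$\hat m_n=\hat r_{N,\tau_N}(\mathbf Z_n),\tag{2.3}$$
with $\hat m_n=0$ whenever this expression is undefined or involves unavailable observations.

## 3. Some preliminary results

Assumptions (A1)–(A3) are in force in this section. The first result shows that a logarithmic number of lags suffices at all large times.

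**Proposition 3.1.** *Suppose that the positive integers $u=u_N$ and $g=g(n)$ satisfy, for all large $n$,*
$$b^2u\le\eta^2L,\tag{3.1}$$
$$40\,bg\,(L/u)^{1/2}\le\log L.\tag{3.2}$$
*Then, a.s. for all large $n$, $|\mathbf Z_n|\le3\sigma L^{1/2}$ and*
$$|m_n-r_u(\mathbf Z_n)|\le2C_0\exp[-(\log n)^{1/2}]+e_n.$$
*The nonnegative r.v.'s $e_n$ satisfy $Ee_n\le16C_0N\phi_4(g)$. They also satisfy $e_n\le8C_0\phi_1(g)$ if $\phi_1(g)\le\frac12$.*

**Proof.** Take $\sigma=1$. The probabilities $P(\chi_u^2>6L)\le2^{u/2}N^{-3/2}$ are summable in $n$, and $\sqrt6+\eta<3$. This proves the first assertion.

Fix the observed values $z_1,\dots,z_n$, and let $z=(z_{n-u+1},\dots,z_n)$. Put $\lambda_j=\exp(z_jX_j-X_j^2/2)$ and $\xi=E(Y_n\mid\{X_j\})$. Starting at $n-u+1$, form $J=\lfloor u/g\rfloor$ consecutive blocks of $g$ indices. Let $\Lambda_l$ be the product of the $\lambda_j$ over block $l$. Let $\Gamma_l$ be their product over the indices $j\le n$ following block $l$, and let $\Gamma_0=\Lambda_1\Gamma_1$. With $s_l$ the sum of $|z_j|$ over block $l$, one has
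$$q_le^{bs_l}\le\Lambda_l\le e^{bs_l},\qquad q_l=\exp(-2bs_l-gb^2/2).\tag{3.3}$$

For a positive function $A$ of $(X_j,\ j\le n-u)$ with $EA=1$, set
$$D=E(A\Gamma_0),\qquad M(A)=E(A\Gamma_0\xi)/D.$$
By Bayes' formula, $r_u(z)=M(1)$ and $m_n=M(A^*)$, where $A^*$ is proportional to $\lambda_1\cdots\lambda_{n-u}$.

Define recursively $A_0=A$ and
$$c_l=q_l\,\frac{E(A_{l-1}\Lambda_l\Gamma_l)}{E(A_{l-1}\Gamma_l)},\qquad A_l=A_{l-1}(\Lambda_l-c_l).$$
By (3.3), $0<c_l\le\Lambda_l$, so that $A_l\ge0$. Also $E(A_l\Gamma_l)=(1-q_l)E(A_{l-1}\Gamma_{l-1})>0$. Hence, in the identity
$$A\Gamma_0=\sum_{l=1}^Jc_lA_{l-1}\Gamma_l+A_J\Gamma_J,$$
the $l$th summand has expectation $w_lD$ and the last term has expectation $wD$, where
$$w_l=q_l\prod_{l'<l}(1-q_{l'}),\qquad w=\prod_{l\le J}(1-q_l).$$
The point of the construction is that these weights do not depend on $A$. Neither do the numbers $\xi_l=E(\Gamma_l\xi)/E\Gamma_l$. It follows that
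$$\Big|M(A)-\sum_lw_l\xi_l\Big|\le C_0w+e(A),\qquad e(A)=D^{-1}\sum_lc_l\big|E[A_{l-1}\Gamma_l(\xi-\xi_l)]\big|.$$
Thus $|m_n-r_u(z)|\le2C_0w+e_n$, with $e_n=e(A^*)+e(1)$.

*Bound for $w$.* If $|z|\le3L^{1/2}$, then $\sum s_l\le3(uL)^{1/2}$. Conditions (3.1) and (3.2) give $u\ge L/\log^2L$ and $g\le\log L$, so that $J\ge u/(2g)$ for large $n$. By Jensen's inequality,
$$\sum_lq_l\ge\frac u{2g}\exp[-13bg(L/u)^{1/2}]\ge L^{0.6}$$
for large $n$. Therefore $w\le\exp[-(\log n)^{1/2}]$.

*Bound in terms of $\phi_1$.* The r.v. $\Gamma_l(\xi-\xi_l)$ has mean zero, and block $l$ separates it from $A_{l-1}$. If $\phi_1(g)\le\frac12$, two applications of (2.1) yield
$$|E[A_{l-1}\Gamma_l(\xi-\xi_l)]|\le2C_0\phi_1(g)\,EA_{l-1}\,E\Gamma_l\le4C_0\phi_1(g)E(A_{l-1}\Gamma_l).$$
Hence $e(A)\le4C_0\phi_1(g)$.

*Bound in terms of $\phi_4$.* Expand $A_{l-1}=A\prod_{l'<l}(\Lambda_{l'}-c_{l'})$ and use $c_{l'}\le e^{bs_{l'}}$. With $|z|_1$ the sum of the absolute coordinates of $z$, this gives
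$$D\,e(A)\le e^{b|z|_1}\sum_{l\le J}\ \sum_{S\subset\{1,\dots,l-1\}}|E(A\,U_SV_l)|.\tag{3.4}$$
Here $U_S=\prod_{l'\in S}\Lambda_{l'}e^{-bs_{l'}}\in[0,1]$, and $V_l$ is $\Gamma_l(\xi-\xi_l)$ divided by the product of $e^{b|z_j|}$ over the indices in $\Gamma_l$. Thus $EV_l=0$ and $|V_l|\le2C_0$. Both r.v.'s depend on $z$ but not on $A$.

For fixed $z$, $E(A^*U_SV_l)$ is the value of $E(U_SV_l\mid Z_1,\dots,Z_{n-u})$. The mean absolute value of this conditional expectation is $E(\chi U_SV_l)$, where $\chi$ is its sign. One may replace $\chi$ by its conditional expectation given the signal, which depends only on $X_1,\dots,X_{n-u}$. By (2.1), the result is at most $8C_0\phi_4(g)$.

Finally, the conditional density of $\mathbf Z_n$ given $Z_1,\dots,Z_{n-u}$ is $\gamma(z)D$, with $A=A^*$. Integration of (3.4) therefore gives
$$Ee(A^*)\le8C_0\phi_4(g)\,2^u\int e^{b|z|_1}\gamma(z)\,dz\le8C_0\phi_4(g)e^{2b^2u}\le8C_0N\phi_4(g).$$
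The same argument, with the marginal density, applies to $A=1$. $\square$

The estimation of $r_u$ uses the following condition:
$$\text{either }\ \phi_1(g)\to0,\quad\text{or }\ \phi_4(\lfloor L\rfloor)\le N^{-3}\ \text{ for all large }N.\tag{3.5}$$

**Proposition 3.2.** *Under (3.5), for all large $N$, all $v\le L$ and all r.v.'s of the form $V_j=f(Z_{j+1},\dots,Z_{j+v})$ with finite fourth moment,*
$$\Big\|N^{-1}\sum_{j=1}^N(V_j-EV_j)\Big\|_2\le N^{-0.4}\|V_1\|_4.$$
*Moreover, $\hat\sigma_N^2\to\sigma^2$ a.s.*

**Proof.** Let $S_m$ be the sum of the first $m$ centered terms. In the first case of (3.5), fix $g$ with $\phi_1(g)\le0.05$. Shifting the second half of $S_{2m}$ by $v+g$ places and using (2.1), one obtains
$$\|S_{2m}\|_2\le(2.1)^{1/2}\|S_m\|_2+2(v+g)\|V_1\|_2.$$
Iteration gives $\|S_N\|_2\le6(v+g)N^{0.54}\|V_1\|_2$. In the second case, (2.1) gives $ES_N^2\le(5NL+12N^{1/2})\|V_1\|_4^2$. Either bound implies the first assertion.

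For $t=L^{1/4}$, one has $Ee^{tZ_1}=\exp[t^2\sigma^2/2+O(t)]$ and $\|e^{tZ_1}\|_4=N^{o(1)}$. Since $N$ runs through powers of $2$, the Borel–Cantelli lemma shows that $N^{-1}\sum_{j\le N}e^{tZ_j}-Ee^{tZ_1}\to0$ a.s. The second assertion follows. $\square$

The next result is uniform on a ball large enough to contain $\mathbf Z_n$ eventually, although parts of this ball are far from all the data.

**Proposition 3.3.** *Under (3.1) and (3.5),*
$$\sup\big[\,|\hat r_{N,\tau_N}(z)-r_u(z)|;\ |z|\le3\sigma L^{1/2}\big]=O(N^{-1/500})\quad a.s.$$

**Proof.** By Proposition 3.2, $\tau_N$ eventually belongs to a fixed finite set of numbers $\tau$ with $|\sigma^2/\tau^2-1|\le\eta$. It suffices to treat one such $\tau$. By rescaling, take $\tau=1$ and $\sigma^2=1+v$, $|v|\le\eta$. Below, constants implied in $O(\eta)$ are absolute, and $z$ lies in the stated ball.

Mehler's formula states that, for $|t|<1$,
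$$\sum_\nu t^{|\nu|}H_\nu(z)H_\nu(y)=(1-t^2)^{-u/2}\exp\Big[\frac{|z|^2}2-\frac{|z-ty|^2}{2(1-t^2)}\Big].\tag{3.6}$$
For $z=y$, the exponent is $t|y|^2/(1+t)$. Integrate (3.6) in $y$ with respect to $N(x,\sigma^2I)$. For small $t$, termwise integration is justified by the Cauchy–Schwarz inequality and the case $z=y$. The result is
$$\Psi_{z,x}(t)=(1+vt^2)^{-u/2}\exp\frac{vt^2|z|^2+2t\langle z,x\rangle-t^2|x|^2}{2(1+vt^2)}.$$
Consequently, the conditional mean of $K(z,\mathbf Z_j)$, given that the corresponding signal vector $\mathbf X_j$ equals $x$, is the Taylor polynomial of degree $d$ of $\Psi_{z,x}$, evaluated at $1$.

By (3.1), $|x|\le\eta\sigma L^{1/2}$. Hence $\Psi_{z,x}$ is analytic on the disk $|t|\le e$, and $|\log\Psi_{z,x}|=O(\eta)L$ there. By Cauchy's inequalities, the Taylor polynomial differs from $\Psi_{z,x}(1)$ by at most $e^{-d}N^{O(\eta)}$. Furthermore, $\gamma(z)\Psi_{z,x}(1)$ is the $N(x,\sigma^2I)$ density at $z$. Set
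$$f(z)=E\Psi_{z,\mathbf X_j}(1)\ge N^{-O(\eta)}.$$
Given the signal, $Y_j$ and $\mathbf Z_j$ are independent. Therefore, uniformly in $z$,
$$|EK(z,\mathbf Z_j)-f(z)|+|E[Y_jK(z,\mathbf Z_j)]-r_u(z)f(z)|=O(N^{-1/400+O(\eta)}).\tag{3.7}$$

Next, (3.6) with $z=y$ and $t=1/100$ gives
$$|H_\nu(y)|\le N^{0.01}e^{|y|^2/200},\qquad|\nu|\le d.$$
Thus $|H_\nu(z)|\le N^{0.06}$ on the ball. Since $E\exp(|\mathbf Z_j|^2/25)=N^{O(\eta)}$ and $\|Y_j\|_8<\infty$, the $L^4$-norms of $H_\nu(\mathbf Z_j)$ and $Y_jH_\nu(\mathbf Z_j)$ are at most $N^{0.02}$ for large $N$. There are at most $2^{u+d}\le N^{0.01}$ indices $\nu$.

Divide the numerator and the denominator in (2.2) by $N$, and apply Proposition 3.2 for each $\nu$. For both quantities, the supremum over the ball of the deviation from the mean has expectation at most $N^{-0.31}$. It is therefore $O(N^{-1/4})$ a.s. Combine this with (3.7), the lower bound for $f$ and $|r_u|\le C_0$, taking $\eta$ small enough. $\square$

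## 4. Sequences which cannot be forecast

In this section, $Y_n=Z_{n+1}$. Both constructions start from an i.i.d. sequence of *inputs*. Given all inputs, the *outputs* $W_t\in\{-1,1\}$ are independent with means $\mu_t$, where $\mu_t$ is a fixed function of the inputs at times $t-1,t-2,\dots$. The signal $X_t$ is a function of the input and the output at time $t$, and so is strictly stationary. Mixing bounds are proved for the sequence of input–output pairs, and then hold for the signal.

The noiseless case shows the idea in its simplest form.

**Proposition 4.1.** *Let $Z_j=X_j$ and $0<\theta\le\frac12$. For every predictor, there is a twelve-valued stationary sequence with $\phi_1(1)\le4\theta$ and $\phi_1(2)=0$ such that, with probability at least $\frac12$, $|T_n-m_n|\ge\theta/2$ for infinitely many $n$.*

**Proof.** Let the inputs $(G_t,V_t)$ be uniform on $\{0,1,2\}\times\{-1,1\}$. Call an interval a *window* if $G$ reads $1,0,\dots,0,2$ on it. Distinct windows are disjoint. Let $F(k)$, $k\ge2$, be signs. If a window $I$ ends at $t$, put
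$$\mu_{t+1}=\theta F(|I|)\prod_{j\in I}V_j.$$
Otherwise put $\mu_{t+1}=0$. Set $X_t=4G_t+V_t+W_t/2$, which determines $(G_t,V_t,W_t)$.

Condition on everything up to time $0$. The future depends on this past only through the output of a window containing $0$, and there is at most one such window. Let $Q$ be the law of the future when that output is replaced by a fair sign. Then $Q$ does not depend on the past, and the true conditional law lies between $(1-\theta)Q$ and $(1+\theta)Q$. Hence $\phi_1(1)\le4\theta$. If the output in question occurs at a time $\ge2$, its window contains $1$. Reversing $V_1$ then reverses its mean and changes no other mean. Averaging over $V_1$ gives $\phi_1(2)=0$.

Now let the $F(k)$ be independent fair signs, and let $n_k$ be the first nonnegative time at which a window $I$ of length $k$ ends. With probability tending to one as $k\to\infty$, $I\subset[1,n_k]$. In that case $m_{n_k}=4+\frac12\theta F(k)\prod_IV_j$. Given the inputs, $F(k)$ is independent of $Z_1,\dots,Z_{n_k}$. Thus the error at time $n_k$ is at least $\theta/2$ with probability at least $\frac12-o(1)$. Fatou's lemma and Fubini's theorem provide a fixed $F$ as required. $\square$

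Noise destroys this example, since a long product of signs cannot be recovered from noisy data. The second construction replaces single signs by majorities over blocks, and gives the windows a large number of error-correcting labels.

**The construction.** Take $\sigma=1$ and $\Delta\ge25$. For odd integers $\ell_1<\ell_2<\cdots$, put
$$M_h=\lceil e^{\Delta^2\ell_h/80}\rceil,\qquad k_h=M_h\ell_h,\qquad p_h=\exp(-k_h^{1/3}).$$
Require $\ell_{h+1}>k_h$, so that $k_{h+1}\ge e^{k_h}$. Take $\ell_1\ge3$ so large that $p_0=1-\sum_{h\ge1}p_h\ge\frac34$, and that both $p_h$ and $(k_h+1)p_h$, $h\ge1$, at least halve at each step. Let $p_h\le\theta_h\le\frac12$.

The input $(G_t,U_t,V_t)$ has independent components: $P(G_t=h)=p_h$ for $h\ge0$, $U_t$ is uniform on $\{0,\dots,255\}$, and $V_t$ is a fair sign. Set
$$X_t=\begin{cases}\Delta\,[\,4U_t+(V_t+1)+(W_t+1)/2\,]&\text{if }G_t=0,\\ x_h=1024\Delta+1-1/h&\text{if }G_t=h\ge1.\end{cases}$$
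Thus $0\le X_t\le b=1024\Delta+1$.

For each $h\ge1$, fix a maximal set of *codewords* in $\{0,\dots,255\}^{\ell_h}$ with pairwise Hamming distances exceeding $\ell_h/4$. A ball of radius $r$ has at most $2^{\ell_h}256^r$ points. Hence a uniform word is a codeword with probability at least $2^{-3\ell_h}$. It lies within distance $\ell_h/8$ of a given codeword with probability at most $2^{-6\ell_h}$.

Call $[t-k_h,t]$ an *$h$-window* if $G_t=h$ and $G$ takes the value $h$ nowhere else on it. For fixed $h$, these windows are disjoint. Divide $[t-k_h,t-1]$ into $M_h$ blocks of length $\ell_h$. If, on each block, $U$ is within distance $\ell_h/8$ of a codeword, the sequence of these codewords is the *label* of the window. Let $F$ assign a sign to every possible label. If a labelled $h$-window ends at $t$, set
$$\mu_{t+1}=\theta_h\,F(\text{label})\prod_{\text{blocks}}\operatorname{sign}\Big(\sum_{j\in\text{block}}V_j\Big).$$
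In all other cases, set $\mu_{t+1}=0$.

**Proposition 4.2.** *Let $j\ge0$, and let $h$ be the number of indices $i$ with $3\ell_i\le j$. For every $F$,*
$$\phi_2(j+1)\le4(k_{h+1}+1)p_{h+1}+I_{\{j=0\}}\sup_i\theta_i.$$
*If $\Theta=\sum_{i>h}\theta_i\le\frac14$, then also $\phi_1(j+1)\le4\Theta$.*

**Proof.** Condition on everything up to time $0$, and consider the inputs and outputs at times $>j$. Modify the means $\mu_{t+1}$, $t\ge j$, in two steps:

(a) set $\mu_{t+1}=0$ if $G_t=i>h$ and $t-k_i\le j$;

(b) if $h\ge1$, set $\mu_{t+1}=0$ also if $G_t=h$ and $t-k_h\le0$.

An $i$-window with $i<h$ which ends at or after $j$ begins after $2\ell_h$. Hence, after both steps, the means depend only on inputs at positive times. The resulting law $Q$ does not depend on the past.

Step (b) does not change the conditional law. Indeed, it concerns at most one $h$-window, which contains $[0,j]$. This window has a block inside $[1,2\ell_h]$; choose the first one. Its position depends only on $G$, so reversing $V$ on it preserves the conditional law of the inputs. The reversal leaves the future inputs unchanged and reverses the mean belonging to this window. It changes no other mean retained in step (a), because none of the corresponding windows meets the block. Since the law of the outputs is affine in each mean, this mean may be replaced by zero.

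Step (a) changes at most one mean for each $i>h$. Therefore the true conditional law lies between $(1-\Theta)Q$ and $e^\Theta Q$, which gives the bound for $\phi_1$.

Also, step (a) changes a mean only if $G_t=i$ for some $i>h$ and $t\in[j,j+k_i]$. The times $t\ge1$ contribute conditional probability at most $\sum_{i>h}(k_i+1)p_i\le2(k_{h+1}+1)p_{h+1}$. The time $t=0$ occurs only for $j=0$, and contributes at most $\frac12\sup\theta_i$ to the total variation distance from $Q$. Doubling the sum gives the bound for $\phi_2$. $\square$

From now on, write $k=k_h$, $\ell=\ell_h$ and $\zeta=k^{2/5}$, and take limits as $h\to\infty$. Call a time $n>k$ *$h$-clean* if:

1. $G_n=h$ and $x_h+\varepsilon_n\in[\zeta,\zeta+1]$;
2. $G_t=0$, $V_t=1$ and $|\varepsilon_t|\le1$ for $n-k\le t<n$;
3. $U$ is a codeword on each block of the window $[n-k,n]$.

This event depends only on the inputs and the noise in $[n-k,n]$.

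**Proposition 4.3.** *There is a number $c$, not depending on $F$, such that, for all large $h$, all $F$ and every $h$-clean time $n$ with label $y$,*
$$F(y)(m_n-c)\ge\theta_h/2.$$

**Proof.** Let $c$ be the mean of $X_t$ when $W_t$ is replaced by an independent fair sign. Then
$$m_n=c+\tfrac12p_0\Delta\,E(\mu_{n+1}\mid Z_1,\dots,Z_n).\tag{4.1}$$
Fix a realization for which $n$ is $h$-clean, with observations $z_1,\dots,z_n$. Consider the posterior law of the inputs up to time $n$ and of $W_1,\dots,W_n$. Relative to the product law with fair outputs, its density is proportional to
$$\prod_{t=1}^n(1+\mu_tW_t)\,\gamma(z_t-X_t).\tag{4.2}$$
Each factor $1+\mu_tW_t$ lies in $[\frac12,\frac32]$. Given all other coordinates, the posterior probability of a value of finitely many coordinates is at most the ratio of its weight to that of any other value. This observation is used three times.

First, the factors $1+\mu_tW_t$ in (4.2) do not involve $G_n$. Signal values with $G_n<h$ lie at least $h^{-2}$ below $x_h$, and those with $G_n>h$ lie at most $1$ above it. Thus the posterior probability of $G_n\ne h$ is at most
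$$p_h^{-1}\big[e^{-(\zeta-b)/h^2}+2p_{h+1}e^{\zeta+1}\big]=o(p_h),\tag{4.3}$$
since $h\le\log k$ and $k_{h+1}\ge e^k$.

Second, let $n-k\le t<n$ and $i\ge h$. Changing $G_t$ from $i$ to $0$ affects at most two means: $\mu_{t+1}$ and the one following the next occurrence of $i$. Hence the posterior probability of $G_t=i$ is at most $9(p_i/p_0)e^{(b+1)^2/2}$. The event that $G_t\ge h$ for some $n-k\le t<n$ therefore has posterior probability $O(kp_h)=o(1)$.

Third, work outside the latter event. Call a position *wrong* if $(G_t,U_t,V_t,W_t)$ differs from its realized value. Restore the realized values on one block. This changes at most $2\ell$ factors $1+\mu_tW_t$, because windows ending in $[n-k,n-1]$ have length at most $k_{h-1}+1\le\ell$. At a wrong position, the signal differs from its realized value by at least $\Delta$, so the ratio of the normal densities is at most $e^{-\Delta^2/4}$. The realized value has probability at least $1/2048$ under the product law. Summing over wrong values and sets of wrong positions, the posterior probability of at least $\ell/8$ wrong positions in the block is at most
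$$9^\ell\,2^\ell\,(2048e^{-\Delta^2/4})^{\ell/8}\le e^{-\Delta^2\ell/40}.$$
The sum over the $M_h$ blocks tends to zero.

Outside these three exceptional events, $\mu_{n+1}=\theta_hF(y)$. Also $|\mu_{n+1}|\le\theta_h$ whenever $G_n=h$. By (4.3) and $p_h\le\theta_h$, the posterior mean of $\mu_{n+1}$ is $\theta_h[F(y)+o(1)]$, uniformly in $F$, $n$ and the realization. Now use (4.1). $\square$

**Proposition 4.4.** *For every predictor, there is an $F$ for which the following event has probability at least $\frac14$: for infinitely many $h$, there is an $n\ge2^{k_h/2}$ with $|T_n-m_n|\ge\theta_h/2$.*

**Proof.** Let $\pi$ be the probability that a given time is $h$-clean. Since $\frac12p_0P(|\varepsilon_1|\le1)\ge\frac14$, one has, for large $h$,
$$p_he^{-\zeta^2}2^{-5k}\le\pi\le2^{-k}.$$
Consider the times $r(k+1)$, $1\le r\le R=\lceil1/\pi\rceil$. They are clean independently. With probability at least $1-e^{-1}-o(1)$, one of them is clean and the first such time, $n$, is at least $2^{k/2}$.

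An $h$-window with a prescribed label ends at a prescribed time with probability at most $p_h2^{-6k}$. Distinct $h$-windows involve disjoint sets of inputs. Thus the probability that some clean time among those considered shares its label with a window ending at an earlier nonnegative time is at most
$$R\pi\cdot R(k+1)p_h2^{-6k}\le4(k+1)e^{\zeta^2}2^{-k}\to0.$$
For large $h$, therefore, with probability at least $\frac12$, the time $n$ exists, $n\ge2^{k/2}$, and its label $y$ is used in none of $\mu_1,\dots,\mu_n$.

Let the values of $F$ be independent fair signs. On the event just described, and given the inputs and the noise, $F(y)$ is independent of $Z_1,\dots,Z_n$. Hence $F(y)(T_n-c)\le0$ with conditional probability at least $\frac12$. By Proposition 4.3, the error is then at least $\theta_h/2$. So the required event has probability at least $\frac14$ for each large $h$. Fatou's lemma and Fubini's theorem complete the proof. $\square$

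## 5. Main results and concluding remarks

The condition on a rate $a$ which decides the problem is
$$g^{-1}\log\log[1/a(g)]\to\infty.\tag{5.1}$$
It means that, for every $C$, $a(g)\le\exp(-e^{Cg})$ for all large $g$. Rates which vanish eventually are included.

**Theorem 5.1.** (i) *Under (A1)–(A3), the predictor (2.3) with $u_N=\lfloor L/(\log L)^{1/2}\rfloor$ satisfies $\hat m_n-m_n\to0$ a.s. whenever the signal is $\phi_1$-mixing.*

(ii) *Let $i\in\{2,3,4\}$ and let $a$ be a rate. If (5.1) holds, then, under (A3), the predictor (2.3), with $u_N$ depending only on $a$, is strongly consistent on $\mathscr C_i(a)$. If (5.1) fails, no predictor of $Y_n=Z_{n+1}$ is strongly consistent on $\mathscr C_i(a)$, even if $\sigma$ is known.*

(iii) *Let $\sigma=0$. For every $i\in\{1,2,3,4\}$ and every rate $a$, no predictor of $Y_n=Z_{n+1}$ is strongly consistent for all twelve-valued, one-dependent stationary sequences with $\phi_i\le a$.*

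**Proof.** Let $g_N=o(\log L)$ be positive integers, and let $u_N\sim g_NL/\log L$. Then (3.1) and (3.2) hold eventually, whatever $b$ may be. If (3.5) also holds, Propositions 3.1 and 3.3 give
$$|\hat m_n-m_n|\le e_n+O(\exp[-(\log n)^{1/2}])\quad\text{a.s.}\tag{5.2}$$

For (i), take $g_N=\lceil(\log L)^{1/2}\rceil$. Then $e_n\le8C_0\phi_1(g_N)\to0$.

For the positive part of (ii), let $g_N$ be the least $g$ with $a(g)\le N^{-3}$, and put $u_N=\lfloor g_NL/\log L\rfloor$. By (5.1), $g_N=o(\log L)$. Since $\phi_4\le a$, condition (3.5) holds and $Ee_n=O(n^{-2})$. Hence $e_n\to0$ a.s.

Suppose now that (5.1) fails. By scaling, take $\sigma=1$. For some $C\ge1$, there are infinitely many $g$ with $a(g)\ge\exp(-e^{Cg})$. Choose a sufficiently sparse sequence $g_h$ of these, with $g_1$ large. In the construction of Section 4, take
$$\Delta^2=2000C,\qquad\ell_h\in[g_h/4,\,g_h/3]\ \text{odd},\qquad\theta_h=a(1)^2/8.$$
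Then $k_h^{1/3}\ge e^{2Cg_h}$, so that $4(k_h+1)p_h\le a(g_h)^2/8$ and $p_h\le\theta_h$. In Proposition 4.2, $j+1\le3\ell_{h+1}\le g_{h+1}$. Therefore
$$\phi_2(g)\le a(g)^2/4\qquad\text{for all }g\ge1.\tag{5.3}$$
The process thus belongs to $\mathscr C_i(a)$, $i=2,3,4$, for every $F$. Since $\theta_h$ is constant, Proposition 4.4 excludes strong consistency.

Part (iii) is Proposition 4.1 with $\theta=a(1)/4$. $\square$

The same results identify the speed of convergence under $\psi$-mixing.

**Theorem 5.2.** *There are absolute positive constants $c_1,c_2,b_0$ with the following property. Let $a$ be a positive rate with $\log\log[1/a(g)]=o(g)$, let $b\ge b_0$, and consider the members of $\mathscr C_1(a)$ with $|X_j|\le b\sigma$.*

(i) *Under (A3) and with $u_N=\lfloor\eta^2L/b^2\rfloor$, every member satisfies*
$$\hat m_n-m_n=O\big(a(\lceil c_1b^{-2}\log\log n\rceil)\big)\quad a.s.$$

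(ii) *For every predictor of $Y_n=Z_{n+1}$, there is a member for which, with probability at least $\frac14$,*
$$|T_n-m_n|\ge\tfrac1{16}\,a(\lceil c_2b^{-2}\log\log n\rceil)\quad\text{for infinitely many }n.$$

**Proof.** For (i), take $c_1=\eta/100$ and $g=\lceil c_1b^{-2}\log\log n\rceil$. Conditions (3.1), (3.2) and (3.5) hold, so (5.2) applies, with $e_n\le8C_0a(g)$ for large $n$. The assumption on $a$ gives $\exp[-(\log n)^{1/2}]=O(a(g))$.

For (ii), take $b_0=25601$, $\Delta=(b-1)/1024$ and $\theta_h=a(3\ell_h)/8$. Choose the $\ell_h$ so sparse that $\theta_{h+1}\le\theta_h/2$. The assumption on $a$ gives $p_h\le\theta_h$ if $\ell_1$ is large. By Proposition 4.2,
$$\phi_1(j+1)\le8\theta_{h+1}=a(3\ell_{h+1})\le a(j+1).$$
If $n\ge2^{k_h/2}$, then $\log n\ge M_h$. Hence $3\ell_h\le240\Delta^{-2}\log\log n\le c_2b^{-2}\log\log n$ for an absolute $c_2$. Proposition 4.4 now gives the assertion. $\square$

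**Remark 5.1.** For $a(g)=g^{-\kappa}$, $\kappa>0$, the two bounds in Theorem 5.2 have the same order, $(\log\log n)^{-\kappa}$. For geometric $a$, both are negative powers of $\log n$.

**Remark 5.2.** Theorem 5.1(ii) holds unchanged for the maximal correlation coefficient and for the coefficient of absolute regularity. Indeed, each lies between $\phi_4$ and $2\phi_2^{1/2}$ (see [2, 10]), so (5.3) applies.

**Remark 5.3.** Theorem 5.1(i) includes all functions of stationary, irreducible, aperiodic finite Markov chains observed in Gaussian noise. Theorem 5.1(ii) includes all bounded $m$-dependent signals. In particular, the family in Proposition 4.1, which cannot be forecast when observed exactly, can be forecast when observed with arbitrarily small Gaussian errors. The target in the second case is, of course, the conditional expectation given the noisy observations.

**Remark 5.4.** The positive results use both the boundedness of the signal and the normality of the noise, and nothing is asserted for other noise laws. The numerical constants were chosen for convenience of proof and are not meant for practical use.
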